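# Two-layer general transformation neural networks versus finite elements: Exact rates and a degree threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Gu introduced general transformation neural networks (GTNNs) in analogy with finite and spectral elements, and proved an $H^1$ error bound $O(M^{-1/2})$ for two-layer networks of width $M$. We study how far the analogy and the bound can be taken, for the ReLU activation and unrestricted weights. For a nonzero linear finite element function supported inside a convex domain of dimension $d\ge3$, the best $H^1$ error of quadratic networks (QTNNs) has exact order $M^{-1/2-1/(d-2)}$. With polynomial transformations of degree $p$, such a function is an $L^2$ limit of networks of bounded width if and only if $p\ge d$. For cubic networks (CTNNs) and $d\ge4$, its $L^2$ error is $O(M^{-4+\varepsilon})$ but decays no faster than some power of $M$. On Sobolev balls $W^{s,q}$, $1\le q\le2$, that embed compactly in $L^2$, the exact $L^2$ exponent of CTNNs is $\min(s/d,4)$. For $s=\lfloor d/2\rfloor+3$, the bound $O(M^{-1/2})$ extends from $H^s$ to $W^{s,1}$ for CTNNs, and fails to do so for QTNNs when $d\ge7$.

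## 1. Introduction

Two-layer neural networks approximate Barron functions at the dimension-independent rate $M^{-1/2}$ (Barron, 1993), and the sharp worst-case rates for ReLU neurons are known (Siegel & Xu, 2024). Wang & Gu (2025) replaced the neuron $\sigma(w^\top x+b)$ by $\sigma((w^\top x+b)\psi(x))$ with a trainable $\psi$. Affine, quadratic and trigonometric $\psi$ give their QTNNs, CTNNs and TTNNs. They proved the $H^1$ rate $M^{-1/2}$ for Barron-type functions (their Theorem 3.2), and for $H^s$ with $s=\lfloor d/2\rfloor+3$ in the quadratic and cubic cases (their Corollaries 3.6 and 3.7).

### 1.1 Motivation

The design of GTNNs rests on an analogy: the zero sets of the transformations form a trainable mesh, and $\psi$ supplies shape functions. The known bounds do not test this analogy, because their exponent is the same for every $\psi$, including $\psi\equiv1$. Finite elements have locally supported basis functions and can be refined locally. We therefore ask how many general neurons one finite element function costs, and whether the trainable mesh adapts to local features.

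### 1.2 Our contribution

All networks below have one hidden ReLU layer and unrestricted parameters. Let $f$ be a linear finite element function on a bounded convex domain. Its *order* $\kappa$ is the least integer such that $f$ is a linear combination of maxima of $\kappa+1$ affine functions. A nodal basis function supported inside the domain has order $d$.

Our main result, Theorem 3.8, concerns transformations that are products of $r$ affine functions. For $\kappa>r$ and $(r,\kappa)\ne(1,2)$, the best $L^2$ error has exact order
$$M^{-\frac{\kappa+2}{2(\kappa-r)}}.$$
If also $r\le2$, the best $H^1$ error has exact order $M^{-\kappa/(2(\kappa-r))}$. There are no logarithmic factors. The case $r=2$ covers QTNNs, and also TTNNs with one frequency per neuron. For $d\ge5$ we exhibit a Barron function, a cubic box spline, whose exact $H^1$ rate under QTNNs is $M^{-1/2-3/(d-2)}$.

We then show that transformations of degree $p$ reach $L^2$ error zero, as an infimum at bounded width, exactly when $\kappa\le p$. Finally, CTNNs attain the adaptive $L^2$ rate on Sobolev classes up to order four, apart from an arbitrarily small loss in the exponent. QTNNs do not do so in general when $d\ge3$.

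### 1.3 Related works and comparison

One line of research concerns exact representation. One hidden ReLU layer cannot represent a nodal basis function when $d\ge2$ (He et al., 2020), while two hidden layers can (Brunck et al., 2026). Higher-order elements are treated by He & Xu (2023) and Hu & Xu (2026). The latter also meet the condition "degree at least dimension", for two hidden layers with threshold units. Wang & Sun (2005) proved $\kappa\le d$. Koutschan et al. (2024) computed the order on $\mathbb R^d$ from iterated jumps along flags. Such jumps, and the reduction of products of signs that we use, go back to Varchenko & Gelfand (1987).

A second line concerns rates. Sums of ridge functions were studied on Sobolev classes by Maiorov (1999) and Geuchen et al. (2024), and on radial classes by Konovalov et al. (2008). For shallow ReLU$^k$ networks see Petrushev (1998), Mao et al. (2024) and Wang (2026). Safran et al. (2024) proved polynomial lower bounds for approximating the maximum with one hidden layer, under a bound on the weights. Our results differ in three respects.

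- **Individual targets.** We find the exact rate for each target, with no bound on the weights. To our knowledge this is new even for ordinary ReLU networks and the maximum function.
- **Curved neurons.** The degree threshold holds for arbitrary polynomial transformations, and it concerns approximation rather than exact representation.
- **Adaptivity.** Adaptive rates are known for wavelets (DeVore, 1998) and Gaussians (Hangelbroek & Ron, 2010), and we borrow their allocation of terms. We obtain such rates for one layer of piecewise cubic neurons.

Our rank argument is an analytic version of the catalecticant bound for sums of powers (Iarrobino & Kanev, 1999). The sheared directions are those of the pseudo-polar Fourier transform (Averbuch et al., 2008). Difference quotients as limits of fixed-size networks appear in Petersen et al. (2021).

### 1.4 Organization

Section 2 defines the networks and targets. Section 3 contains the approximation theorems, Section 4 gives examples, and Section 5 concludes. Four proofs are placed in the Appendix.

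## 2. Networks and Target Functions

### 2.1 Two-layer architectures

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, and let $\sigma(t)=t_+$. The letter $\ell$ denotes affine functions. A network of width at most $M$ is
$$\phi(x)=\sum_{m\le M}a_m\sigma(G_m(x))+c .$$
We use four classes.

| Class | Transformation $G_m$ | Name |
|---|---|---|
| $\mathcal F^r_M$ | $\ell_1\cdots\ell_r$ | ordinary network (FNN) if $r=1$, QTNN if $r=2$ |
| $\mathcal F^{\rm cub}_M$ | $\ell\psi$ with $\deg\psi\le2$ | CTNN |
| $\mathcal F^{\rm trig}_M$ | $\ell_1(a\sin\ell_2+b\cos\ell_2)$ | TTNN with one frequency |
| $\mathcal P^p_M$ | any polynomial of degree at most $p$ | polynomial network |

For $\nu\in\{0,1\}$, with $H^0=L^2$, put
$$E^\nu(f,\mathcal F_M)=\inf_{\phi\in\mathcal F_M}\|f-\phi\|_{H^\nu(\Omega)}.$$
We call $(r,\nu)$ *admissible* if $\nu=0$ or $r\le2$.

Let $\overline{\mathcal F}_M$ consist of the functions that are $H^\nu$ limits of members of $\mathcal F_M$ on every bounded open set. It may replace $\mathcal F_M$ in $E^\nu$. Widths add under sums and are preserved by composition with surjective affine maps.

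An *$r$-ridge function* is a locally bounded Borel function of $r$ linear forms. The constants $c,C>0$ may depend on the dimension, the domain, the target and fixed exponents, but not on $M\ge2$. We write $O(\lambda^{-\infty})$ for a quantity that is $O(\lambda^{-A})$ for every $A$, and $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$.

### 2.2 Finite element functions and box splines

A *linear finite element function* is the restriction to $\Omega$ of a continuous piecewise affine function on $\mathbb R^d$ with finitely many polyhedral pieces. Its order $\kappa\le d$ is defined as in Section 1.2, with equality required only on $\Omega$.

Let $k\ge1$, and let $v_1,\dots,v_{n+k}$ lie in an open half-space of $\mathbb R^n$ bounded by a hyperplane through $0$. Assume that any $n$ of them are linearly independent. The *truncated power* $T$ of degree $k$ is defined by
$$\int T\varphi\,dx=\int_{(0,\infty)^{n+k}}\varphi\Big(\sum t_iv_i\Big)\,dt .$$
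Integrating over $(0,1)^{n+k}$ instead gives the *box spline*. The function $T$ is continuous, piecewise polynomial and homogeneous of degree $k$. The box spline is a finite combination of translates of $T$, and equals $T$ near $0$ (de Boor et al., 1993). The directions $e_1,\dots,e_n,\sum e_i$ give $T=\min(x_1,\dots,x_n)_+$.

### 2.3 Corners

We say that $f$ has a *corner of codimension $n\ge2$ and degree $k\ge1$* if there are affine coordinates $(x',x'')\in\mathbb R^n\times\mathbb R^{d-n}$, centered at a point of $\Omega$, such that near this point
$$f=\ell(x'')+F(x'),\qquad F=h+g_1+\dots+g_J. \tag{2.1}$$
Here $h$ and the $g_j$ are continuous, positively homogeneous of degree $k$, and piecewise polynomial on finitely many polyhedral cones. Each $g_j$ is constant in some direction, and $h\ne0$ is supported in a pointed convex cone.

**Lemma 2.1.** *Let $f$ be a linear finite element function of order $\kappa$.*

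1. *On $\Omega$, $f$ is an affine function plus a combination of functions $\min(\ell_1,\dots,\ell_j)_+$ with $j\le\kappa$ and linearly independent gradients $\nabla\ell_i$.*
2. *If $\kappa\ge2$, then $f$ has a corner of codimension $\kappa$ and degree $1$.*

Put $D_n=\{x\in\mathbb R^n:1>|x_1|>\dots>|x_n|>0\}$.

**Lemma 2.2.** *Let $F$ be as in (2.1). There are linear coordinates, in which $D_n$ is as small as desired, such that $F$ is a polynomial $F_\epsilon$ on the part of $D_n$ with signs $\epsilon\in\{\pm1\}^n$, and*
$$\sum_\epsilon\epsilon_1\cdots\epsilon_nF_\epsilon\ne0. \tag{2.2}$$

The proofs are in Appendices A.1 and A.2.

For $d\ge2$, a nonzero linear finite element function supported inside $\Omega$ has order $d$. Indeed, near an extreme point of the convex hull of its support it equals a function $h$ as above. If its order were smaller, it would also equal a sum $\sum g_j$ there, and $F=h-\sum g_j=0$ would contradict (2.2).

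## 3. Approximation Property

### 3.1 Lower bounds for ridge-type neurons

Convolution with a ridge function has low rank on polynomials, whereas convolution with a corner has many large singular values.

**Lemma 3.1.** *Let $r<n$ and $A>0$. Let $B$ be the unit ball of $\mathbb R^n$ and $U$ any open ball. There is $c>0$ such that the following holds for large $\lambda$. Suppose $|F(x)|\le\lambda^A(1+|x|)^A$, and $\hat F$ coincides on $\lambda U$ with a continuous function whose real part is at least $a\ge\lambda^{-A}$. Then every sum $\phi$ of at most $c\lambda^{n-r}$ complex $r$-ridge functions satisfies*
$$\|F-\phi\|_{L^2(2B)}\ge c\,a\lambda^{n/2}.$$

*Proof.* Define $K_gu(x)=\int_Bg(x-y)u(y)\,dy$ on $L^2(B)$. Its Hilbert–Schmidt norm is at most $C\|g\|_{L^2(2B)}$.

Choose $\chi\in C_c^\infty(B)$ equal to $1$ on a cube $[-\pi/D,\pi/D]^n$. Let $U_0$ be concentric with $U$, of half the radius, and put
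$$W=\operatorname{span}\{\chi e^{i\xi\cdot x}:\ \xi\in D\mathbb Z^n\cap\lambda U_0\}.$$
By Parseval's identity on the cube, $\dim W\asymp\lambda^n$, and unit vectors of $W$ have bounded coefficient vectors.

Let $u\in W$ be a unit vector. Choose $\theta\in C_c^\infty(U)$ with $0\le\theta\le1$ and $\theta=1$ near $\overline{U_0}$. Every Schwartz seminorm of $(1-\theta(\cdot/\lambda))|\hat u|^2$ is $O(\lambda^{-\infty})$. Hence
$$\operatorname{Re}\langle K_Fu,u\rangle=(2\pi)^{-n}\operatorname{Re}\langle\hat F,|\hat u|^2\rangle\ge a/2 .$$
Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $C\lambda$. Approximate $\chi$ by a polynomial of degree at most $\lambda$, and the exponentials by Taylor polynomials. For large $C$ this gives $\|u-\Pi u\|=O(\lambda^{-\infty})$, and so $\|K_F\Pi u\|\ge a/4$.

Now let $g$ depend only on $\pi x$, where $\pi$ is an orthogonal projection of rank $r$. Then $K_gP$ is determined by the averages of $P$ over the slices $B\cap\{\pi y=z\}$. A monomial of degree $j$ in the slice variables has average zero if $j$ is odd, and a multiple of $(1-|z|^2)^{j/2}$ if $j$ is even. The averages of a polynomial $P$ thus form a polynomial in $z$ of degree at most $\deg P$. It follows that $\operatorname{rank}K_g\Pi\le C\lambda^r$.

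For small $c$, the operator $K_\phi\Pi$ therefore vanishes on a subspace of $W$ of dimension at least $\frac12\dim W$. Summing over an orthonormal basis of that subspace gives $\|K_{F-\phi}\Pi\|_{HS}^2\ge ca^2\lambda^n$. ∎

**Theorem 3.2.** *Let $f$ have a corner of codimension $n>r$ and degree $k$. Every sum $\phi$ of a constant and $M$ locally Lipschitz $r$-ridge functions satisfies*
$$\|f-\phi\|_{H^\nu(\Omega)}\ge cM^{-\frac{n+2k-2\nu}{2(n-r)}},\qquad\nu=0,1.$$

*Proof.* On each slice $x''=\text{const}$, the function $\phi-\ell(x'')$ has the same form as $\phi$. By Fubini's theorem and homogeneity, it suffices to bound $\|\partial_1^\nu(F-\phi)\|_{L^2(2B)}$ from below in $\mathbb R^n$. The function $\partial_1^\nu\phi$ is a sum of $M+1$ functions that are $r$-ridge.

Each $\hat g_j$ is supported in a hyperplane. The Laplace transform of $h$ converges when the real part of its argument is interior to the dual cone, and it is not identically zero. Splitting the support into simplicial cones shows that it is rational and homogeneous of degree $-n-k$, with poles on finitely many hyperplanes. Let the real part tend to zero. We find that, off finitely many hyperplanes, $\widehat{\partial_1^\nu F}$ is a nonzero rational function, homogeneous of degree $\nu-n-k$.

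After multiplication by a unimodular constant, Lemma 3.1 applies with $a=c\lambda^{\nu-n-k}$. Take $\lambda=CM^{1/(n-r)}$. ∎

### 3.2 Finite elements at bounded width

**Theorem 3.3.**

1. *Let $\nu=0$ and $n\le p$. A polynomial of degree at most $p$, multiplied by the indicator of a polyhedron in $\mathbb R^n$ with $J$ facets, belongs to $\overline{\mathcal F}^p_{C(p,J)}$. In particular, every piecewise polynomial of degree at most $p$ on $N$ simplices belongs to $\overline{\mathcal F}^p_{C(p)N}$.*
2. *Let $\nu=0$, $\deg P\le3$ and $\deg\psi\le2$. In any dimension $n$, $P\operatorname{sgn}(\ell\psi)\in\overline{\mathcal F}^{\rm cub}_{C(n)}$.*
3. *Let $\nu=1$. A continuous function on $\mathbb R^2$ that is quadratic on each of $N$ triangles of a conforming mesh, and zero elsewhere, belongs to $\overline{\mathcal F}^2_{CN}$ with an absolute constant $C$.*

*Proof.* For polynomials $u\ne0$ and $v$,
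$$\frac{|u+tv|-|u|}{t}\to v\operatorname{sgn}u\qquad(t\downarrow0)$$
almost everywhere and boundedly on bounded sets. Factor each monomial of $P$, multiply such quotients, and use $|G|=\sigma(G)+\sigma(-G)$. This proves part 2. It also shows that $P\operatorname{sgn}(\ell_1\cdots\ell_p)\in\overline{\mathcal F}^p_C$ when $\deg P\le p$.

The indicator of a polyhedron is a combination of products of signs of its $J$ defining functions. Any $n+1$ of these functions satisfy a nontrivial relation $\sum c_i\ell_i=\text{const}\le0$. Hence $\prod_{c_i\ne0}(1+\operatorname{sgn}(c_i\ell_i))=0$ almost everywhere. This shortens every product of more than $n$ signs, and part 1 follows.

For part 3, we use
$$4u_+v_+=|uv|+u|v|+|u|v+uv,\qquad u|v|=|(u+c)v|-|cv|, \tag{3.1}$$
where the second identity holds on a bounded set for large $c$. Moreover,
$$\min(u,v)_+^2=u_+v_+-v_+(u-v)_+-u_+(v-u)_+,$$
and in $H^1_{\rm loc}$,
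$$\min(u,v)_+=\lim_{t\downarrow0}\frac{\min(u+t,v+t)_+^2-\min(u,v)_+^2}{2t}. \tag{3.2}$$
For affine $u,v$, all these functions therefore lie in $\overline{\mathcal F}^2_C$.

Let $S$ be the given function. If $H_1,H_2,H_3$ are the indicators of the half-planes defining a triangle, then $H_1H_2H_3=\sum_{i<j}H_iH_j-\sum_iH_i+1$ almost everywhere. Multiplying by the piece of $S$ and summing over triangles gives
$$S=\sum_zS_z-\sum_eS_e+\text{a quadratic polynomial}.$$
Here $S_z$ extends the pieces around the vertex $z$ to full sectors, and $S_e$ extends the pieces at the edge $e$ to half-planes. Each $S_e$ is a quadratic plus a term $u|v|$.

Add boundedly many rays at $z$, so that any two adjacent sectors have total angle less than $\pi$. The hat functions $\varphi_i$ of the rays then have the form $\min(u,v)_+$, and $\varphi_i\varphi_{i+1}$ has the form $u_+v_+$. The function $S_z$ is a combination of $1,\varphi_i,\varphi_i^2$ and $\varphi_i\varphi_{i+1}$. There are $O(N)$ terms in total. ∎

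The condition that the degree be at least the dimension cannot be relaxed, even with curved zero sets.

**Theorem 3.4.** *Let $f$ have a corner of codimension $n$.*

1. *If $n>p$, then $E^0(f,\mathcal P^p_M)\ge ce^{-CM}$.*
2. *If $n\ge4$, then $E^0(f,\mathcal F^{\rm cub}_M)\ge cM^{-C}$.*

*Proof of part 1.* We work on a slice, in the coordinates of Lemma 2.2. For $\tau\ge1$ put $t_i=e^{-\tau(p+1)^i}$, and consider the boxes $Q_\epsilon=\{t_i<\epsilon_ix_i<2t_i\}\subset D_n$.

The integers $\sum_i\alpha_i(p+1)^i$, $|\alpha|\le p$, are distinct. Two nonzero terms of one $G_m$ are therefore within a fixed factor of each other at $t$ only for $\tau$ in an interval of bounded length. Hence there is $\tau\le CM$ for which every nonzero $G_m$ has one term that dominates the sum of its other terms on all the boxes.

The dominant term omits a variable, since $p<n$. Thus $\phi$ equals a polynomial $\phi_\epsilon$ on $Q_\epsilon$, and $\sum_\epsilon\epsilon_1\cdots\epsilon_n\phi_\epsilon=0$. By (2.2), some $F_\epsilon-\phi_\epsilon$ has a coefficient of size at least $c$. Rescaling $Q_\epsilon$ to a fixed cube gives $\|F-\phi\|_{L^2(Q_\epsilon)}\ge ct_n^C\ge ce^{-CM}$. ∎

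Part 2 is proved in Appendix A.3.

### 3.3 Error bounds for peaks and truncated powers

**Lemma 3.5.** *Let $\mathcal K$ be a bounded set of real Schwartz functions on $\mathbb R^n$, and let $\varepsilon>0$. Consider either of the following cases:*

- *$\mathcal F=\mathcal F^r$, with $(r,\nu)$ admissible, $n=r$ and $0<b<r+1-\nu$;*
- *$\mathcal F=\mathcal F^{\rm cub}$, with $n$ arbitrary and $0<b<4-3\nu$.*

*For $g\in\mathcal K$ and $m\ge1$ there is $S\in\overline{\mathcal F}_m$, supported in $\{|y|\le Cm^\varepsilon\}$, with $\|g-S\|_{H^\nu(\mathbb R^n)}\le Cm^{-b}$. On a fixed bounded set, and without the support condition, the first case holds for every $n$.*

The proof is in Appendix A.4. The next lemma gives the cost of a peak when the dimension exceeds the number of factors.

**Lemma 3.6.** *Let $(r,\nu)$ be admissible, $n>r$ and $0<b<r+1-\nu$. Let $\beta$ range over a bounded set of real Schwartz functions with $\hat\beta$ supported in $\{|\xi|_\infty\le2,\ |\xi_1|\ge\frac12\}$. For $\lambda_{r+1},\dots,\lambda_n\ge1$ put*
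$$N=\prod_{i>r}\lambda_i,\qquad Z=\mathbb R^r\times\prod_{i>r}(-\lambda_i,\lambda_i).$$
*For every $m\ge1$ there is $S\in\overline{\mathcal F}^r_{CNm}$ with $\|\beta-S\|_{H^\nu(Z)}\le Cm^{-b}$. The constants do not depend on $\beta$ or the $\lambda_i$.*

*Proof.* Write $y=(y',y'')\in\mathbb R^r\times\mathbb R^{n-r}$. Let $R\ge1$ and $L=R^{n-r}N$. For $\omega\in\prod_{i>r}(R\lambda_i)^{-1}\mathbb Z$ define
$$\hat g_\omega(\xi')=\Big(\frac{|\xi_1|}{2\pi}\Big)^{n-r}\hat\beta(\xi',\xi_1\omega),\qquad \pi_\omega y=(y_1+\omega\cdot y'',y_2,\dots,y_r).$$
Only the $O(L)$ indices with $|\omega|_\infty\le4$ contribute.

Let $\beta^\sharp$ be the Fourier transform of $\beta$ in $y'$. By Poisson summation, the same transform of $L^{-1}\sum g_\omega\circ\pi_\omega$ is
$$\sum_{j\in\mathbb Z^{n-r}}\beta^\sharp\big(\xi',\ y''+2\pi R\,\xi_1^{-1}(j_i\lambda_i)_{i>r}\big).$$
On $Z$, the last argument has length at least $2R|j|_\infty$. Summing the Schwartz tails over $j\ne0$ gives
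$$\Big\|\beta-L^{-1}\sum g_\omega\circ\pi_\omega\Big\|_{H^1(Z)}=O(R^{-\infty}). \tag{3.3}$$

Let $\Delta$ be the unit forward difference in $y_1$. Since $e^{i\xi_1}\ne1$ for $\frac12\le|\xi_1|\le2$, we can write $g_\omega=\Delta^n\tilde g_\omega$ with $\tilde g_\omega$ in a bounded set of Schwartz functions. Fix $b'\in(b,r+1-\nu)$. Lemma 3.5 gives $S_\omega$ of width $m'$ with $\|\tilde g_\omega-S_\omega\|_{H^\nu}\le Cm'^{-b'}$. Put
$$S=L^{-1}\sum(\Delta^nS_\omega)\circ\pi_\omega,\qquad e_\omega=\Delta^n(\tilde g_\omega-S_\omega).$$

Covering the box by periods and using Parseval's identity, we obtain
$$\int_{|y_i|<\lambda_i}\Big|\sum_\omega c_\omega e^{i\xi_1\omega\cdot y''}\Big|^2dy''\le CL\max(1,|\xi_1|^{-1})^{n-r}\sum_\omega|c_\omega|^2 .$$
Apply this with $c_\omega=\hat e_\omega(\xi')$. The factor $(e^{i\xi_1}-1)^n$ in $\hat e_\omega$ cancels the singularity at $\xi_1=0$. Integration in $\xi'$ yields
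$$\Big\|L^{-1}\sum e_\omega\circ\pi_\omega\Big\|^2_{H^\nu(Z)}\le CL^{-1}\sum\|\tilde g_\omega-S_\omega\|_{H^\nu}^2\le Cm'^{-2b'}.$$
For $\nu=1$ we have used that each derivative of the sum has the same form, with $e_\omega$ replaced by $\partial_ie_\omega$ or $\omega_i\partial_1e_\omega$.

The width of $S$ is at most $CLm'$. Take $R=m^\varepsilon$ and $m'=m^{1-(n-r)\varepsilon}$ with small $\varepsilon$, and add (3.3). ∎

We will use the following geometric sums twice. Let $0<\alpha<b$, $\alpha/b<\theta<1$ and $X>0$. With $N\in\{1,2,4,\dots\}$ and $m_N=(X/N)^\theta$,
$$\sum_{N\le X}Nm_N\le CX,\qquad\sum_{N\le X}N^{-\alpha}m_N^{-b}+\sum_{N>X}N^{-\alpha}\le CX^{-\alpha}. \tag{3.4}$$

**Theorem 3.7.** *Let $T$ be a truncated power of degree $k\ge1$ on $\mathbb R^n$, and let $\Omega\subset\mathbb R^n$.*

1. *Let $(r,\nu)$ be admissible and $r<n$. If $0<\alpha\le\frac{n+2k-2\nu}{2(n-r)}$ and $\alpha<r+1-\nu$, then $E^\nu(T,\mathcal F^r_M)\le CM^{-\alpha}$.*
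2. *If $0<\alpha<4-3\nu$, then $E^\nu(T,\mathcal F^{\rm cub}_M)\le CM^{-\alpha}$.*

*Proof.* Let $\rho=\chi\mathbf 1_{(0,\infty)}$, where $\chi\in C_c^\infty(\mathbb R)$ equals $1$ on a long interval around $0$. On $\Omega$, $T$ equals the function with Fourier transform $\prod_i\hat\rho(v_i\cdot\xi)$. Integration by parts gives $|\hat\rho^{(j)}(t)|\le C_j(1+|t|)^{-1-j}$.

Split the $i$-th factor by a smooth even partition of unity into parts with $\mu_i/2\le|v_i\cdot\xi|\le2\mu_i$, where $\mu_i=2,4,\dots$, and a part with $|v_i\cdot\xi|\le2$, indexed by $\mu_i=1$. Consider one product of parts. Let $\lambda_1\ge\dots\ge\lambda_n$ be the $n$ smallest $\mu_i$, and let $y$ be the coordinates in the basis formed by the corresponding $v_i$. The product vanishes unless the other $k$ indices lie in $[\lambda_1,C\lambda_1]$. The corresponding piece of $T$ is therefore
$$\lambda_1^{-k}\beta(\lambda_1y_1,\dots,\lambda_ny_n),$$
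with $\beta$ in a bounded set of real Schwartz functions. If $\lambda_1>1$, then $\beta$ satisfies the support condition of Lemma 3.6. The $H^\nu$ norm of the piece is at most $Cw$, where
$$w=\lambda_1^{\nu-k}(\lambda_1\cdots\lambda_n)^{-1/2}.$$

For part 2, discard the pieces with $\lambda_1>M^{10}$, whose norms sum to $O(M^{-4})$. Apply Lemma 3.5 with equal widths to the remaining $O(\log^nM)$ pieces.

For part 1, the finitely many pieces with $\lambda_1=1$ are covered by the last sentence of Lemma 3.5. For the others put $N=\prod_{i>r}\lambda_i$ and $D=\lambda_1/\lambda_n$. The number $\bar\lambda=N^{1/(n-r)}$ satisfies $\bar\lambda\le\lambda_r$ and $\bar\lambda\le\lambda_1D^{-1/n}$. Consequently,
$$w\le\bar\lambda^{\nu-k-n/2}(\bar\lambda/\lambda_1)^{1/2}\le N^{-\alpha}D^{-1/(2n)}.$$
At most $C(1+\log D)^n$ pieces share a pair $(N,D)$.

Fix $b\in(\alpha,r+1-\nu)$. By Lemma 3.6, with the sides of $Z$ enlarged by a constant factor, width $CNm$ approximates a piece on $\Omega$ with error $Cwm^{-b}$. For each $D$ use (3.4) with $X=MD^{-\varepsilon}$, discarding the pieces with $N>X$. The total width and error are at most
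$$CM\sum_D(1+\log D)^nD^{-\varepsilon}\quad\text{and}\quad CM^{-\alpha}\sum_D(1+\log D)^nD^{\varepsilon\alpha-1/(2n)}.$$
Both sums run over powers of two, and both converge for small $\varepsilon>0$. ∎

### 3.4 Exact rates

#### 3.4.1 General approximation

**Theorem 3.8.** *Let $(r,\nu)$ be admissible.*

1. *Let $f$ be a linear finite element function of order $\kappa$. If $\kappa\le r$, then $E^\nu(f,\mathcal F_M^r)=0$ for large $M$. If $\kappa>r$ and $(r,\kappa)\ne(1,2)$, then*
$$E^\nu(f,\mathcal F^r_M)\asymp M^{-\frac{\kappa+2-2\nu}{2(\kappa-r)}}.$$
*If $(r,\kappa)=(1,2)$, the error is $M^{-(2-\nu)+o(1)}$.*
2. *Let $f$ be a box spline of degree $k$ as in Section 2.2, supported inside $\Omega$, and let $d>r$. If $\alpha=\frac{d+2k-2\nu}{2(d-r)}<r+1-\nu$, then $E^\nu(f,\mathcal F^r_M)\asymp M^{-\alpha}$.*

*Proof.* The lower bounds follow from Theorem 3.2. In part 1 the corner is supplied by Lemma 2.1, and in part 2 it is the origin.

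For the upper bound in part 1, decompose $f$ by Lemma 2.1. Terms with $j\le r$ have error zero at bounded width, by Theorem 3.3 and (3.2). A term with $j>r$ is a truncated power in $j$ variables. The exponent $\frac{j+2-2\nu}{2(j-r)}$ decreases in $j$, and it is less than $r+1-\nu$ unless $(r,j)=(1,2)$, where equality holds. Theorem 3.7 gives the stated bounds, and also the upper bound in part 2. ∎

#### 3.4.2 Application to QTNNs and TTNNs

**Corollary 3.9.** *Theorem 3.8 with $r=2$ holds for both $\mathcal F^2_M$ and $\mathcal F^{\rm trig}_M$. In particular, for a linear finite element function of order $\kappa\ge3$, both have $H^1$ error of exact order $M^{-1/2-1/(\kappa-2)}$.*

*Proof.* A neuron of $\mathcal F^{\rm trig}_M$ is $2$-ridge, so Theorem 3.2 applies. Conversely, $\sigma(\ell_1\sin(t\ell_2)/t)\to\sigma(\ell_1\ell_2)$ in $H^1_{\rm loc}$ as $t\to0$. ∎

#### 3.4.3 Application to CTNNs and higher degrees

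**Corollary 3.10.** *Let $f$ be a linear finite element function of order $\kappa$.*

1. *For any classes with $\mathcal F^p_M\subset\mathcal F_M\subset\mathcal P^p_M$, we have $E^0(f,\mathcal F_M)=0$ for some $M$ if and only if $\kappa\le p$. For CTNNs the condition is $\kappa\le3$.*
2. *If $\kappa\ge4$, then for every $\varepsilon>0$,*
$$cM^{-C}\le E^0(f,\mathcal F^{\rm cub}_M)\le C_\varepsilon M^{-4+\varepsilon},\qquad E^1(f,\mathcal F^{\rm cub}_M)\le C_\varepsilon M^{-1+\varepsilon}.$$

*Proof.* Combine Lemma 2.1 with Theorems 3.3, 3.4 and 3.7. ∎

### 3.5 Error bounds for Sobolev functions

**Theorem 3.11.** *Let $\Omega=(0,1)^d$, $1\le q\le2$ and $\gamma=\frac1q-\frac12$. Let $s$ be an integer with $s-\nu>d\gamma$. Write $E^\nu(W^{s,q},\cdot)$ for the supremum of the errors over the unit ball of $W^{s,q}(\Omega)$.*

1. *$E^\nu(W^{s,q},\mathcal F^{\rm cub}_M)\le C_\alpha M^{-\alpha}$ for every $\alpha<\min\big(\frac{s-\nu}d,\,4-3\nu\big)$.*
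2. *$E^0(W^{s,q},\mathcal F^{\rm cub}_M)\ge c\max\big((M\log M)^{-s/d},M^{-4}\big)$.*
3. *If $r<d$, then $E^\nu(W^{s,q},\mathcal F^r_M)\ge cM^{-(s-\nu-d\gamma)/(d-r)}$. The bound with $r=2$ also holds for $\mathcal F^{\rm trig}_M$.*

*Proof.* For part 1 we may assume $\alpha>\gamma$. Extend $f$ with compact support. Glue local polynomial approximations of degree less than $s$ by a smooth partition of unity at scale $2^{-j}$, and call the result $f_j$. Put $f_{-1}=0$. The Bramble–Hilbert lemma and the equivalence of norms on polynomials give
$$f_j-f_{j-1}=\sum_{z\in\mathbb Z^d}c_{j,z}\,2^{j(d/2-\nu)}\beta_{j,z}(2^jx-z),\qquad\|c_j\|_{q}\le C2^{-j(s-\nu-d\gamma)}.$$
There are $O(2^{jd})$ terms, and the $\beta_{j,z}$ lie in a bounded subset of $C_c^\infty$. These differences sum to $f$ in $H^\nu$. With $1/\tau=\alpha+1/2$, Hölder's inequality gives $\|c_j\|_\tau\le C2^{-j(s-\nu-d\alpha)}$.

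Sort the coefficients of level $j$ by decreasing modulus. Those with rank in $[N,2N)$ have Euclidean norm at most $\|c_j\|_\tau N^{-\alpha}$. Approximate each corresponding $\beta_{j,z}$ by Lemma 3.5 with width $m_N$. At most $Cm_N^{d\varepsilon}$ of the errors overlap at any point. Their sum therefore has norm at most $C\|c_j\|_\tau N^{-\alpha}m_N^{-b}$, where $b$ can be chosen in $(\alpha,4-3\nu)$. Apply (3.4) with $X=M2^{-\varepsilon j}$, and sum over $j$ with $\varepsilon$ small.

For part 2 we use two known results. First, $J$ polynomials of bounded degree in $W\le J$ variables have at most $(CJ/W)^W$ sign patterns (Warren, 1968). Second, a class of pseudo-dimension $D$ has worst-case $L^2$ error at least $cD^{-s/d}$ on the unit ball of $W^{s,\infty}$ (Maiorov & Ratsaby, 1999). Apply the first result to the transformations and then to the outputs. On $J\ge CM$ points, CTNNs have at most $(CJ)^{CM}$ threshold patterns, so $D\le CM\log M$. This gives the first bound. For the second, a CTNN has at most $3M+1$ cubic pieces on each line. On a piece of length $\delta$ in the direction $e_1$, its squared error for $x_1^4$ is at least $c\delta^9$. These errors sum to at least $cM^{-8}$.

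For part 3, take $f=c\lambda^{d/q-s}e^{-\lambda^2|x-x_0|^2}$ with $x_0\in\Omega$. After a fixed rescaling, Lemma 3.1 applies to a unimodular multiple of $\partial_1^\nu f$, with $a=c\lambda^{d/q-s+\nu-d}$. Take $\lambda=CM^{1/(d-r)}$. ∎

## 4. Examples

### 4.1 Case 1: A nodal basis function

The table lists the order of the best $L^2$ error for a hat function supported inside $\Omega$. A zero means that the infimum vanishes at finite width; it need not be attained.

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| FNN | $M^{-2+o(1)}$ | $M^{-5/4}$ | $M^{-(d+2)/(2d-2)}$ |
| QTNN, one-frequency TTNN | $0$ | $M^{-5/2}$ | $M^{-(d+2)/(2d-4)}$ |
| CTNN | $0$ | $0$ | between $M^{-C}$ and $M^{-4+\varepsilon}$ |

### 4.2 Case 2: A Barron function

Let $f$ be a box spline of degree $3$ supported inside $\Omega$. Then $|\hat f(\xi)|\le C\prod_i(1+|v_i\cdot\xi|)^{-1}$. Use the $d$ forms $v_i\cdot\xi$ of smallest modulus as coordinates $\eta_i$. The other three have modulus at least $c|\xi|$, so
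$$|\xi|^2|\hat f(\xi)|\le C\prod_{i\le d}(1+|\eta_i|)^{-1-1/d}.$$
Thus $\int|\xi|^2|\hat f|<\infty$, which is the Fourier moment condition used by Wang & Gu (2025). For $d\ge5$, Corollary 3.9 gives
$$E^1(f,\mathcal F_M^2)\asymp M^{-\frac12-\frac3{d-2}}.$$
So for QTNNs their exponent $1/2$ cannot be replaced by a larger dimension-independent one, even on cubic splines.

### 4.3 Case 3: Functions with narrow peaks

Take $s=\lfloor d/2\rfloor+3$, $q=1$ and $\nu=1$ in Theorem 3.11. CTNNs still achieve an exponent larger than $1/2$. For $d\ge3$, the worst-case error of QTNNs is at least $cM^{-2/(d-2)}$. Hence the rate in Corollary 3.7 of Wang & Gu (2025) extends from $H^s$ to $W^{s,1}$, while the rate in their Corollary 3.6 does not when $d\ge7$.

## 5. Conclusion

Two-layer polynomial GTNNs reproduce linear finite elements in the $L^2$ limit, at bounded cost per element, exactly when their degree is at least the dimension. Below this threshold we found the exact rates for products of affine factors. One general quadratic factor changes the behavior: CTNNs localize in every dimension, while QTNNs localize at bounded cost only in dimensions one and two.

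Some questions remain open. We have not determined the CTNN exponent for corners of codimension at least four, and we do not claim that our $H^1$ bounds for CTNNs are sharp. For general polynomial transformations below the threshold, our lower bound is only exponential. Our constants are not uniform in the dimension, and the constructions use large weights, so the results concern approximation and not training.

## Appendix A. Proofs for Lemmas and Theorems

### A.1 Proof of Lemma 2.1

We use a reduction of the kind found in Wang & Sun (2005) and Hertrich et al. (2023). Suppose $\sum c_i=0$, the $c_i$ are not all zero, and $\sum c_i\ell_i\ge0$ on a set $X$. Let $I=\{i:c_i<0\}$. On $X$ we have $\min_{i\in I}\ell_i\le\max_{i\notin I}\ell_i$, so
$$\sum_{J\subset I}(-1)^{|J|}\max_{i\notin J}\ell_i=0. \tag{A.1}$$
Indeed, adding or removing a minimizing index of $I$ does not change the maximum. Thus, on $X$, the full maximum is a combination of maxima of proper subfamilies.

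If the gradients in a maximum are affinely dependent, (A.1) applies on all of $\mathbb R^d$. We may therefore assume that they are affinely independent in every term. Subtracting one argument and using
$$\max(0,x_1,\dots,x_j)=\sum_{J\ne\emptyset}(-1)^{|J|+1}\Big(\min_{i\in J}x_i\Big)_+$$
proves part 1.

Each term with $\kappa+1$ arguments has a flat $\{\ell_0=\dots=\ell_\kappa\}$ of codimension $\kappa$. Choose a representation with the fewest distinct flats. There is at least one, say $Y=\{x'=0\}$. The terms with flat $Y$ sum to an affine function plus a combination $G(x')$ of maxima of linear forms.

For each of these terms, any nonzero linear form $e(x')$ can be written as $\sum c_i\ell_i$ with $\sum c_i=0$. By (A.1), $G$ agrees on $\{e\ge0\}$ with a combination $G_e$ of maxima of proper subfamilies. If $Y$ missed $\Omega$, convexity would give such an $e$ with $e\ge0$ on $\Omega$, contradicting minimality. So $Y$ meets $\Omega$.

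Consider the hyperplanes in $\mathbb R^\kappa$ on which two arguments of a term of $G$ agree. Their common intersection is $\{0\}$. Choose $e$ not to vanish on any line that is an intersection of them. By minimality, $h=G-G_e\ne0$. This function is linear on each chamber and vanishes on the chambers that meet $\{e>0\}$. On every extreme ray of the other chambers, $e<0$. So $h$ is supported in a pointed cone.

Finally, take a point of $Y\cap\Omega$ at which two arguments of a term agree only if they agree on all of $Y$. Near this point, every term whose flat is not $Y$, and every shorter term, is an affine function plus a maximum of at most $\kappa$ linear forms in $x'$. Such a maximum is a linear form plus a function of at most $\kappa-1$ linear forms. Both are constant in some direction, since $\kappa\ge2$. The same holds for the terms of $G_e$, which proves (2.1). ∎

### A.2 Proof of Lemma 2.2

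The support $K$ of $h$ is a finite union of full-dimensional polyhedral cones inside a pointed cone. Let $v_1$ span an extreme ray of its convex hull. Then $v_1\in K$ and $-v_1\notin K$. Near $v_1$, $K$ is the preimage of a set of the same kind in $\mathbb R^n/\mathbb Rv_1$. Repeating the construction gives a basis $v_1,\dots,v_n$ with the following property. When all ratios $|x_{i+1}/x_i|$ are small and $x_n\ne0$, the point $\sum x_iv_i$ lies in $K$ if and only if all $x_i>0$.

For small ratios, the sign of a fixed linear form is the sign of its first nonzero term. The pieces of $h$ and of the $g_j$ then depend only on the signs $\epsilon$. Exactly one piece of $h$ is nonzero.

If $g_j$ is constant in the direction $v$, its pieces are determined by the signs of forms that vanish on $v$. These forms make up a space of dimension $n-1$, so some index never occurs as their first nonzero index. The piece of $g_j$ is independent of the corresponding sign, and its alternating sum is zero.

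Replacing $v_i$ by $\delta^iv_i$ with small $\delta$ completes the proof. ∎

### A.3 Proof of Theorem 3.4, part 2

Let $\|P\|$ be the Euclidean norm of the coefficients of $P$. We use two standard facts.

- For $P\ne0$ of bounded degree, the part of a bounded set where $|P|\le t\|P\|$ has measure at most $Ct^c$ (Carbery & Wright, 2001).
- If $A,B$ are continuous semialgebraic functions on a compact semialgebraic set, and $A=0$ implies $B=0$, then $|B|^{C}\le C|A|$. This is Łojasiewicz's inequality (Bochnak et al., 1998).

Suppose the assertion fails. Since the error is positive for each $M$ by part 1, it is then $O(M^{-\infty})$ along a sequence $M\to\infty$. Call quantities of this size *negligible*. A property holds at *typical* points if it holds off a set of negligible measure.

Let $\mathrm S(n,p)$ be the following statement.

> There is a fixed function $u$ on $D_n$, depending only on the signs and having nonzero alternating sum, such that $u-\Phi$ is uniformly negligible at typical points. Here $\Phi$ is a combination of $O(M)$ functions $\operatorname{sgn}G$, where each $G$ has degree at most $p$ and is a product of factors of degree at most two.

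The statement $\mathrm S(n,0)$ is false for $n\ge1$, because $\Phi$ is then constant. We prove $\mathrm S(n,3)$, and show that $\mathrm S(n,p)$ implies $\mathrm S(n-1,p-1)$ for $1\le p\le3$ and $n\ge2$. Since $n\ge4$, this is a contradiction.

**Step 1: Passing to signs.** Choose a slice on which the error is at most a positive negligible $\varepsilon$, and use the coordinates of Lemma 2.2. Put $\rho=\varepsilon^{c_0}$. By the first fact, both $\phi$ and $F$ are polynomials on the ball of radius $\rho$ around a typical point. Their coefficients differ by at most $C\rho^{-C}\varepsilon$, which is negligible for small $c_0$. Taking the coefficient of a monomial that occurs in (2.2) gives $\mathrm S(n,3)$.

**Step 2: Normalization.** Assume $\mathrm S(n,p)$, with $|u-\Phi|\le\eta_0$ off a set of measure $\eta_0$, where $\eta_0>0$ is negligible. For a small constant $c_1$, define the negligible numbers
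$$\eta_1=\eta_0^{1/2},\qquad\eta_2=\eta_1^{c_1},\qquad\eta_3=\eta_2^{1/4},\qquad\eta_4=\eta_3^{1/2}.$$
By the first fact, there is $z\in(1,2)^n$ with $|g(z)|\ge M^{-C}\|g\|$ for every factor $g$. Use the coordinates
$$x=\frac{(x',0)+yz}{1+y},\qquad x'\in D_{n-1},\quad|y|\le\eta_4 .$$
Their Jacobian is bounded above and below. After multiplication by $(1+y)^{\deg g}/g(z)$, each nonconstant factor becomes
$$y-\ell(x')\qquad\text{or}\qquad(y-\ell(x'))^2-Q(x'),\quad\deg Q\le2,$$
with coefficients at most $M^C$.

For typical $x'$, the function $u$ equals $u_\pm(x')$ for $0<\pm y\le\eta_4$, where $u_\pm$ denotes its value with last sign $\pm$. Also, the set of $y$ with $|u-\Phi|>\eta_0$ has measure less than $\eta_1$.

**Step 3: Separating curved factors.** Add $y$ to the list of factors. In this step, regard a linear factor as its square. Define the *defect* of a factor as the distance from $Q$ to the squares of affine functions. Choose $\theta\in[0,CM\eta_2]$ so that no defect lies in $(\theta,\theta+\eta_2]$. Call a factor *flat* if its defect is at most $\theta$, and *curved* otherwise.

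If the resultant in $y$ of two factors vanishes identically, they have a common real factor. They are then equal or both reducible, so their defects agree. Rescale $y$ to make all coefficients bounded. Łojasiewicz's inequality shows that the resultant of a flat and a curved factor has norm at least $M^{-C}\eta_2^C$. At a point $x'$ where the two factors have real roots within $2\eta_1$ of each other, its modulus is at most $M^C\eta_1$. For small $c_1$, the first fact now shows that at typical $x'$, all real roots of flat factors are more than $2\eta_1$ from all real roots of curved factors.

**Step 4: Selecting the roots near $y=0$.** A flat quadratic factor differs by $O(\theta)$ from a product $(y-\ell_1)(y-\ell_2)$. Call these $\ell_i$, and the roots of the linear factors, *planes*. A flat factor and its product have the same sign when $y$ is at distance at least $\omega=C\sqrt{M\eta_2}$ from both planes.

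Choose $\theta'\in[0,CM\eta_3]$ so that no plane has norm in $(\theta',\theta'+\eta_3]$. Call a plane *low* if its norm is at most $\theta'$. At typical $x'$, the low planes are more than $4\omega$ from the others.

Let $\Sigma(x')$ be the set of real roots of flat factors within $\omega$ of a low plane. At typical $x'$, this set contains $0$, lies in $(-\eta_4/2,\eta_4/2)$, and is more than $2\eta_1$ from all other real roots. Split it into clusters at the gaps longer than $2\eta_1$. On each side of a cluster there is an interval of length $2\eta_1$ on which $\Phi$ is constant, and hence within $\eta_0$ of $u$. Therefore
$$\sum_{y\in\Sigma(x')}\big(\Phi(x',y+)-\Phi(x',y-)\big)=u_+(x')-u_-(x')+O(M\eta_0). \tag{A.2}$$

**Step 5: Lowering the degree.** Consider the contribution of one $\operatorname{sgn}G$ to (A.2).

Suppose $G$ has a curved factor $g$. Since $p\le3$, it has at most one more nonconstant factor $y-\ell$. The contribution is $\pm2\operatorname{sgn}g(x',\ell(x'))$ if this factor is present and $\ell$ is low, and zero otherwise.

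Suppose all factors of $G$ are flat, and replace them by their products of linear factors. This preserves the signs at the endpoints of the union of the $\omega$-neighborhoods of the low planes, so it preserves the contribution. The contribution is thus a sum of terms $\pm2\operatorname{sgn}\prod_{\ell'\ne\ell}(\ell-\ell')$. Here $\ell$ runs over the low planes of odd multiplicity in $G$, and $\ell'$ over its other planes, with multiplicity.

In both cases we obtain at most three signs of polynomials in $x'$ of degree at most $p-1\le2$. The function $u_+-u_-$ has the same alternating sum as $u$. Hence (A.2) proves $\mathrm S(n-1,p-1)$. ∎

### A.4 Proof of Lemma 3.5

Let $R\ge2$, $K=[-R,R]^n$ and $1/\delta\in\mathbb N$. Periodize $g$ with period $2R$ and truncate its Fourier series. Up to $O(R^{-\infty})$ in $C^1(K)$, $g$ is a sum of terms
$$b_\xi\cos(\pi\xi\cdot y/R+\theta_\xi),\qquad\xi\in\mathbb Z^n,\quad|\xi|_\infty\le R^2,\quad|b_\xi|\le C.$$
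Interpolate each term, as a function of $\xi\cdot y/R$, by a continuous piecewise polynomial $S_\xi$ of degree $p$ on the grid $\delta\mathbb Z$. The $S_\xi$ have at most $R^C/\delta$ pieces on $K$ in total, and $S^0=\sum S_\xi$ satisfies
$$\|g-S^0\|_{W^{j,\infty}(K)}\le R^C\delta^{p+1-j}+O(R^{-\infty}),\qquad j=0,1.$$
For $1\le j\le p$, the function $\ell_+^j$ is on $K$ a combination of the neurons $\sigma(\ell(\ell+c)^i)$, $i<j$, with large $c$. So $S^0$ agrees on $K$ with a member of $\mathcal F^p_{R^C/\delta}$. This suffices for the last assertion of the lemma. It remains to cut $S^0$ off.

- **$\mathcal F^r$, $\nu=0$.** Take $p=r$ and $S=S^0\mathbf 1_K$. Each piece of $S_\xi\mathbf 1_K$ lives on a polyhedron with at most $2n+2$ facets, so Theorem 3.3(1) applies.
- **$\mathcal F^{\rm cub}$, $\nu=0$.** Take $p=3$ and $S=S^0\mathbf 1_{\{|y|<R\}}$, and apply Theorem 3.3(2).
- **$\mathcal F^{\rm cub}$, $\nu=1$.** Put $\psi=1-|y|^2/R^2$. Let $\chi$ be smooth, supported in $\{|y|\le\frac12\}$ and equal to $1$ near $0$. Construct $S^0$ with $p=1$ from $g\chi(\cdot/R)/\psi$, which stays in a bounded set of Schwartz functions. Take $S=\psi_+S^0$, and use (3.1) for the products $\ell_+\psi_+$.
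- **$\mathcal F^1$, $\nu=1$.** Take $p=1$, and extend $S^0$ linearly to the value zero at $\pm2R$.
- **$\mathcal F^2$, $\nu=1$.** Take $p=2$. Let $z_i$ be the corners of $K$ and the breakpoints of all $S_\xi$ along $\partial K$, in cyclic order. Along a side, they lie in the sets $(R\delta/j)\mathbb Z$ with $1\le j\le R^2$, so they are at least $\delta/R^3$ apart. Cut each trapezoid $z_i,z_{i+1},2z_{i+1},2z_i$ into two triangles. Extend each $S_\xi$ to these triangles by quadratic Lagrange elements, with value zero at all nodes off $\partial K$. Each extended $S_\xi$ is piecewise quadratic on a conforming mesh of at most $R^C/\delta$ triangles, so Theorem 3.3(3) applies. The extension is linear, so the sum $S$ satisfies
$$\|S\|_{H^1(\mathbb R^2\setminus K)}\le R^C\delta^{-1}\max_{\partial K}|S^0|\le R^C\delta^2+\delta^{-1}O(R^{-\infty}).$$

In every case the width is at most $R^C/\delta$, and the error is at most $R^C\delta^{p+1-\nu}+\delta^{-1}O(R^{-\infty})$. Take $R=m^{\varepsilon'}$ with small $\varepsilon'$, and $1/\delta=\lfloor m/R^C\rfloor$. For bounded $m$ take $S=0$. ∎
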